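# Disturbance attenuation near the critical loss probabilities under shared communication: a three-halves law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled over periodically scheduled sensor and actuator channels with Bernoulli losses and acknowledgements. We find the exact rate at which the optimal $H^\infty$ norm diverges at the critical loss probabilities. The controllers are periodic and linear, with matrices that depend on the current losses. The plant satisfies generic conditions, which exclude poles at the origin and on the unit circle. When the margins $\epsilon_1$ (sensor) and $\epsilon_2$ (actuator) are small, the norm is of order $1/\epsilon_2+1/(\epsilon_1\sqrt{\epsilon_2})$, and we give its leading term explicitly. As a consequence, two thirds of a small total margin should go to the sensor channel. For single-rate SISO loops, we also determine how far a stable time-invariant decoder can reduce the constants.

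## 1 Introduction

We study the remote control system of Ishii [1, 2], in which sensors and actuators exchange scalar messages with a controller according to periodic switching patterns. Messages are lost at random, and those sent to the actuators are acknowledged. For SISO plants and evenly spaced transmissions, [1] gives the loss probabilities at which stabilization fails. These bounds have the same form for both channels. The plots in [1] show the optimal $H^\infty$ norm growing without limit as either bound is approached.

This paper asks how fast the norm grows, and whether the two channels are still interchangeable when both are close to failure. They are not. Let $\epsilon_1$ and $\epsilon_2$ be the margins to the critical probabilities on the sensor and actuator sides. For the controller structure of [1] with arbitrary order, and under Assumption 1 below, the norm for small margins is governed by

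$$
\gamma_1=\frac{\text{const}}{\epsilon_1\sqrt{\epsilon_2}},\qquad \gamma_2=\frac{\text{const}}{\epsilon_2}.
$$

Theorem 1 gives both constants and the exact transition between the two terms, for arbitrary switching patterns. Equal margins $\epsilon$ lead to a norm of order $\epsilon^{-3/2}$. One controller, independent of the loss probabilities, attains the leading term.

Two further results complete the picture. Proposition 2 treats the case where only the sensor channel is near its limit. Proposition 3 addresses a question left open in [1], namely whether a decoder at the actuator can improve the norm. It can, and for suitable plants by an arbitrarily large factor.

Critical loss probabilities have been studied in [1, 4, 5, 6]. For given probabilities, $H^\infty$ problems are solved by matrix inequalities in [2, 3] and by dynamic games in [7, 8]. The growth of the optimal level is observed numerically in [1, 8]. Quadratic costs are analyzed in [6, 9], and zero and held inputs are compared in [10]. To our knowledge, neither the exponents nor the constants of the $H^\infty$ divergence have been determined. We borrow two ideas. Lemma 6 adapts the elimination of the controller in LMI synthesis [12]. The factorization that produces an $L^1$ norm in Proposition 3 is used in [11] for Gaussian channels.

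Sections 2 and 3 give the preliminaries and the setup. Section 4 contains the results, Section 5 evaluates them for the example of [1], and Section 6 concludes. Four lemmas are proved in the Appendix.

## 2 Second moments of periodic jump systems

All matrix sequences are $N$-periodic. For symmetric matrices we write $X[x]=x^\top Xx$ and $\langle X,Y\rangle=\frac1N\sum_{k=0}^{N-1}\operatorname{tr}X_kY_k$. Consider

$$
\chi_{k+1}=\mathsf A_k\chi_k+\mathsf B_kw_k,\qquad z_k=\mathsf C_k\chi_k+\mathsf D_kw_k,
$$

where the matrices depend on $k$ and on an i.i.d. mode with finitely many values. The input $w_k$ may depend on the modes before time $k$.

The system is *stochastically stable* if $\mathbb E\sum|\chi_k|^2<\infty$ for $w=0$ and every $\chi_0$. Its *norm* is the gain from $w$ to $z$ for $\chi_0=0$, with signals measured by $(\mathbb E\sum|\cdot|^2)^{1/2}$. The *operator* of $\mathsf A$ and its adjoint are

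$$
(\mathcal LX)_k=\mathbb E\,\mathsf A_k^\top X_{k+1}\mathsf A_k,\qquad(\mathcal L^*\Phi)_{k+1}=\mathbb E\,\mathsf A_k\Phi_k\mathsf A_k^\top .
$$

Stochastic stability is equivalent to $\rho(\mathcal L)<1$, where $\rho$ is the spectral radius. Both operators preserve the semidefinite cone. Each therefore has a nonzero positive-semidefinite eigenvector for the eigenvalue $\rho(\mathcal L)$, called a Perron vector [14]. We use the following bounded real lemma [2, 13].

**Lemma 1.** The system is stochastically stable with norm less than $\gamma$ if and only if there is $V>0$ for which the *defect*

$$
\mathbb E\,V_{k+1}[\mathsf A_k\chi+\mathsf B_kw]-V_k[\chi]+\mathbb E|\mathsf C_k\chi+\mathsf D_kw|^2-\gamma^2|w|^2
$$

is negative definite in $(\chi,w)$ for every $k$.

## 3 Remote control system and its optimal norm

The generalized plant $G$ has matrices $A$, $B_i$, $C_i$, $D_{ij}$, with $D_{22}=0$. As in [1], the unit row vector $S_{1,k}$ selects a sensor and the unit column vector $S_{2,k}$ selects an actuator. Each is zero when its channel is idle. Channel $i$ is active at the times in $\mathcal T_i$, of which there are $N_i\ge1$ per period. The sets $\mathcal T_1$ and $\mathcal T_2$ may overlap.

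Put $b_k=B_2S_{2,k}$, $d_k=D_{12}S_{2,k}$, $c_k=S_{1,k}C_2$ and $f_k=S_{1,k}D_{21}$. Then

$$
\begin{aligned}
x_{k+1}&=Ax_k+B_1w_k+\theta_{2,k}b_k\hat u_k,\\
z_k&=C_1x_k+D_{11}w_k+\theta_{2,k}d_k\hat u_k,\\
\hat y_k&=\theta_{1,k}(c_kx_k+f_kw_k).
\end{aligned}
$$

The variables $\theta_{i,k}\in\{0,1\}$ are independent, with $\operatorname{Prob}\{\theta_{i,k}=0\}=\alpha_i$. The controller is $N$-periodic, has any finite order, and takes the form

$$
\xi_{k+1}=\hat A_{k,\theta_{1,k},\theta_{2,k}}\xi_k+\hat B_{k,\theta_{2,k}}\hat y_k,\qquad
\hat u_k=\hat C_{k,\theta_{1,k}}\xi_k+\hat D_k\hat y_k. \tag{1}
$$

Let $\gamma^*$ be the infimum of the closed-loop norm over stabilizing controllers (1).

**Assumption 1.**

1. $A=\operatorname{diag}(A_{\rm u},A_{\rm s})$ is nonsingular. The $\nu\ge1$ eigenvalues of $A_{\rm u}$ lie outside the unit circle, and those of $A_{\rm s}$ lie inside. Superscripts u and s denote the corresponding blocks.
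2. $(A^N,b_k)$ is controllable for $k\in\mathcal T_2$, and $(A^N,c_k)$ is observable for $k\in\mathcal T_1$.
3. $B_1^{\rm u}\ne0$, and $G_{12}S_{2,k}\not\equiv0$ for some $k$.

This assumption is in force throughout. After a change of coordinates, it holds for a generic unstable plant. With $M=|\det A_{\rm u}|$, define the critical probabilities and the margins by

$$
\bar\alpha_i=M^{-2N/N_i},\qquad\epsilon_i=\frac{N_i}{N}\Big(1-\frac{\alpha_i}{\bar\alpha_i}\Big).
$$

The constants in our results come from two weighted Gramians.

**Lemma 2.** There are unique weights $t_k$ and $r_k$ of average one, positive on $\mathcal T_2$ and $\mathcal T_1$ respectively and zero elsewhere, such that the periodic solutions of

$$
A_{\rm u}W_kA_{\rm u}^\top=W_{k+1}+t_kb_k^{\rm u}b_k^{{\rm u}\top},\qquad
A_{\rm u}^\top O_{k+1}A_{\rm u}=O_k+r_kc_k^{{\rm u}\top}c_k^{\rm u} \tag{2}
$$

are positive definite and satisfy

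$$
1+t_kW_{k+1}^{-1}[b_k^{\rm u}]=1/\bar\alpha_2\ \text{ on }\mathcal T_2,\qquad
1+r_kO_k^{-1}[c_k^{{\rm u}\top}]=1/\bar\alpha_1\ \text{ on }\mathcal T_1. \tag{3}
$$

Let $P_k=\operatorname{diag}(W_k^{-1},0)$, $Q_k=\operatorname{diag}(O_k^{-1},0)$ and $p_k=P_{k+1}[b_k]$. Define

$$
F_k=-\frac{b_k^\top P_{k+1}A}{p_k},\qquad
\ell_k=\frac{Q_kc_k^\top}{Q_k[c_k^\top]},\qquad
\Xi_k=(1-\bar\alpha_1)Q_k[c_k^\top]\,\ell_k\ell_k^\top .
$$

Here and below, all gains are taken to be zero in idle slots. The controller $K_0$, which is of the form (1), is

$$
\hat x_k=\xi_k+\ell_k(\hat y_k-\theta_{1,k}c_k\xi_k),\qquad\hat u_k=F_k\hat x_k,\qquad\xi_{k+1}=A\hat x_k+\theta_{2,k}b_k\hat u_k .
$$

Finally, let $E_2=A_{\rm u}^{-1}B_1^{\rm u}$, and let $\|\cdot\|_p$ be the $L^p$ norm on the unit circle with normalized measure. We need four positive constants:

$$
a=\frac1N\sum_{k=0}^{N-1}t_k\|G_{12}S_{2,k}\|_2^2,\quad
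\kappa=\langle P,\Xi\rangle,\quad
\beta_1=\langle O,E_2E_2^\top\rangle,\quad
\beta_2=\langle W^{-1},E_2E_2^\top\rangle .
$$

## 4 Limitations in performance near the critical probabilities

### 4.1 The control and estimation loops

Let $\mathcal L_2$ be the operator of the control loop $A+\theta_2b_kF_k$. Let $\mathcal L_1$ be that of the estimation loop $A(I-\theta_1\ell_kc_k)$. Transposition with time reversal turns one loop into the other, and we call this *duality*. A bar on $\mathcal L_i$ or $\mathbb E$ means that the critical probabilities are used.

Put $\Sigma_k=\operatorname{diag}(W_k,W^{\rm s}_k)$ and $\Lambda_k=\operatorname{diag}(O_k,O^{\rm s}_k)$, where

$$
W^{\rm s}_{k+1}=A_{\rm s}W_k^{\rm s}A_{\rm s}^\top+t_kb_k^{\rm s}b_k^{{\rm s}\top},\qquad
O^{\rm s}_k=A_{\rm s}^\top O^{\rm s}_{k+1}A_{\rm s}+r_kc_k^{{\rm s}\top}c_k^{\rm s}.
$$

By Assumption 1, $\Sigma$ and $\Lambda$ are positive definite. Also $\langle\Sigma,P\rangle=\langle Q,\Lambda\rangle=\nu$. Define

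$$
\begin{aligned}
J_{1,k}&=\bar{\mathbb E}\,(B_1-\theta_1A\ell_kf_k)^\top\Lambda_{k+1}A(I-\theta_1\ell_kc_k),&
J_{2,k}&=B_1^\top A^{-\top}P_k,\\
\Omega_{1,k}[e]&=(1-\bar\alpha_2)p_k\,\bar{\mathbb E}\big(F_k(I-\theta_1\ell_kc_k)e\big)^2,&
\Omega_{2,k}[x]&=\bar{\mathbb E}|(C_1+\theta_2d_kF_k)x|^2 .
\end{aligned}
$$

**Lemma 3.**

(i) We have $P_{k+1}\bar{\mathbb E}(A+\theta_2b_kF_k)=A^{-\top}P_k$ and $Q_{k+1}=A(Q_k-\Xi_k)A^\top$. For all $x$ and $u$,

$$
\mathbb EP_{k+1}[Ax+\theta_2b_ku]=P_k[x]-(\bar\alpha_2-\alpha_2)p_k(F_kx)^2+(1-\alpha_2)p_k(u-F_kx)^2. \tag{4}
$$

(ii) Loop $i$ is stochastically stable when $\epsilon_i>0$. When $\epsilon_i=0$, its mean matrices define a stable periodic system and $\rho(\bar{\mathcal L}_i)=1$. The fixed spaces of $\bar{\mathcal L}_2,\bar{\mathcal L}_2^*,\bar{\mathcal L}_1,\bar{\mathcal L}_1^*$ are the lines spanned by $P,\Sigma,\Lambda,Q$, respectively.

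(iii) $\mathcal L_2P=P-\epsilon_2R_2$ and $\mathcal L_1\Lambda=\Lambda-\epsilon_1R_1$, where the $R_i$ do not depend on the loss probabilities and $\langle\Sigma,R_2\rangle=\langle Q,R_1\rangle=1$.

(iv) $\langle\Sigma,\Omega_2\rangle=a$, $\langle Q,\Omega_1\rangle=\kappa$, $\langle\Sigma,J_2^\top J_2\rangle=\beta_2$ and $\langle Q,J_1^\top J_1\rangle=\beta_1$.

From here on, limits are taken along sequences whose index is suppressed. The next lemma shows that almost no freedom in the gains is left near a critical probability.

**Lemma 4.** Let $\mathcal L'$ be the operator of $A+\theta_2b_kF'_k$ for arbitrary gains $F'$, and let $\alpha_2>0$.

(i) $\rho(\mathcal L')\ge(\alpha_2/\bar\alpha_2)^{N_2/(N\nu)}$. As $\epsilon_2\to0$, this bound equals $1-(1+o(1))\epsilon_2/\nu$.

(ii) Suppose that $\epsilon_2\to0$ and $\mathcal L'X\le X$ with $X>0$, where $F'$ and $X$ vary along the sequence. Then $F'\to F$, and $X/\tau\to P$ for suitable scalars $\tau>0$.

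The following lemma measures the effect of a disturbance that pushes a nearly critical loop along its own state.

**Lemma 5.** Let the values and mode probabilities of $(\mathsf A,\mathsf B)$ converge, and let $\rho(\mathcal L)\ge1-(1+o(1))\epsilon/\nu$ with $\epsilon\downarrow0$. Suppose that the limit operator has spectral radius one. Suppose also that its fixed space and that of its adjoint are spanned by $\Pi\ge0$ and $\Phi\ge0$, with $\langle\Phi,\Pi\rangle=\nu$. Put $J_k=\lim\mathbb E\,\mathsf B_k^\top\Pi_{k+1}\mathsf A_k$, and assume $\beta=\langle\Phi,J^\top J\rangle>0$.

Then for each fixed $g\ge0$ there are $0\le\Phi'\to\Phi$ and $J'\to0$ with the following property. If $V\ge0$ and quadratic forms $q_k$ satisfy

$$
\mathbb EV_{k+1}[\mathsf A_kx+\mathsf B_kw]+q_k(x,w)\le V_k[x]+\gamma^2|w|^2
$$

for all $k$, $x$ and $w$, then

$$
\langle\Phi',q(\cdot,J'\cdot)\rangle\le(1-g+o(1))\frac\epsilon\nu\langle\Phi',V\rangle+(1+o(1))\frac{g^2\epsilon^2\gamma^2}{4\beta}. \tag{5}
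$$

Lastly, every controller gives rise to one inequality for each loop.

**Lemma 6.** Suppose that a controller (1) stabilizes the system with norm less than $\gamma$. Then there are $X,Y>0$ and vectors $L_k$ such that, for all $(x,w)\neq0$,

$$
\min_u\mathbb E\big\{X_{k+1}[Ax+B_1w+\theta_2b_ku]+|v+\theta_2d_ku|^2\big\}<X_k[x]+\gamma^2|w|^2, \tag{6}
$$

$$
\mathbb EY_{k+1}[Ax+B_1w-\theta_1L_ky]+(1-\alpha_1)m_ky^2+\mathbb E|v+\theta_1\theta_2d_k\hat D_ky|^2<Y_k[x]+\gamma^2|w|^2. \tag{7}
$$

Here $v=C_1x+D_{11}w$, $y=c_kx+f_kw$ and $m_k=\mathbb EX_{k+1}[L_k+\theta_2b_k\hat D_k]$.

*Proof.* Take $V$ from Lemma 1, and set $X_k[x]=\min_\xi V_k[(x,\xi)]$ and $Y_k[x]=V_k[(x,0)]$. Evaluate the defect at the minimizing $\xi$ and bound $V_{k+1}$ below by $X_{k+1}$. Since $\hat u_k$ does not depend on $\theta_{2,k}$, we obtain (6).

Next evaluate the defect at $\xi=0$. The next state is $(h,0)+\theta_1y\psi$, where $h=Ax+B_1w$ and $\psi=(\theta_2b_k\hat D_k,\hat B_{k,\theta_2})$. Regard $h$ and $y$ as free variables and complete the square in $h$:

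$$
\mathbb EV_{k+1}[(h,0)+y\psi]=Y_{k+1}[h-L_ky]+m_k'y^2 .
$$

The choice $(h,y)=(L_k,1)$ shows that $m_k'\ge m_k$, which gives (7). In idle sensor slots $y=0$, so we may take $L_k=0$ there. ∎

These lemmas extend the bounds of [1] to all switching patterns, under Assumption 1.

**Proposition 1.** A stabilizing controller (1) exists if and only if $\epsilon_1,\epsilon_2>0$. In that case $K_0$ is stabilizing.

*Proof.* Necessity follows from (6) and (7) with $w=0$, together with Lemma 4(i) and its dual. Under $K_0$, the errors $e=x-\xi$ and $\hat e=x-\hat x$ satisfy

$$
\begin{aligned}
\hat e_k&=(I-\theta_{1,k}\ell_kc_k)e_k-\theta_{1,k}\ell_kf_kw_k,\qquad e_{k+1}=A\hat e_k+B_1w_k,\\
x_{k+1}&=Ax_k+B_1w_k+\theta_{2,k}b_kF_k(x_k-\hat e_k).
\end{aligned}\tag{8}
$$

This is a cascade of the two loops, and both are stable by Lemma 3(ii). ∎

### 4.2 Remote control with two lossy channels

We can now state the main result. For $\epsilon_1,\epsilon_2>0$, let

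$$
\gamma_1=\frac{2\sqrt{a\kappa\beta_1}}{\epsilon_1\sqrt{\epsilon_2}},\qquad
\gamma_2=\frac{2\sqrt{a\beta_2}}{\epsilon_2},\qquad
\Gamma=\begin{cases}\gamma_2&\text{if }\gamma_2^2\ge2\gamma_1^2,\\[1mm]
\dfrac{2\gamma_1^2}{\sqrt{4\gamma_1^2-\gamma_2^2}}&\text{otherwise.}\end{cases}
$$

**Theorem 1.** Under Assumption 1, $\gamma^*/\Gamma\to1$ as $\alpha_2\uparrow\bar\alpha_2$, uniformly in $\alpha_1\in[0,\bar\alpha_1)$. The same holds with $\gamma^*$ replaced by the norm achieved by $K_0$.

*Proof.* It suffices to consider an arbitrary sequence with $\epsilon_2\downarrow0$, and we may pass to subsequences.

*Step 1: lower bound from the control loop.* Take any $\gamma>\gamma^*$ and apply Lemma 6. Write the minimizer in (6) as $u=F'_kx+F''_kw$. Setting $w=0$ and using Lemma 4(ii), we get $F'\to F$ and $X/\tau\to P$. Pairing the same inequality with $\Sigma$ gives

$$
a+o(1)\le\langle\Sigma,X-\mathcal L'X\rangle=o(\tau).
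$$

Hence $\tau\to\infty$. In active slots, the gain

$$
F''_k=-\frac{b_k^\top X_{k+1}B_1+d_k^\top D_{11}}{X_{k+1}[b_k]+|d_k|^2}
$$

therefore converges.

Apply Lemma 5 with $\mathsf A=A+\theta_2bF'$, $\mathsf B=B_1+\theta_2bF''$, $V=X$ and $(\Pi,\Phi)=(P,\Sigma)$. Its hypotheses hold by Lemmas 3(ii) and 4(i). Since $b_k^\top P_{k+1}(A+b_kF_k)=0$, Lemma 3(i) gives $J=J_2$. The left side of (5) tends to $a$. Thus, for each fixed $g\ge0$,

$$
1+o(1)\le(1-g+o(1))\frac{\epsilon_2\tau}{a}+(1+o(1))\frac{g^2\gamma^2}{\gamma_2^2}. \tag{9}
$$

For $g>1$ the first term on the right is eventually negative. Letting $g\downarrow1$ gives $\liminf\gamma/\gamma_2\ge1$.

*Step 2: lower bound from the estimation loop.* We may assume $\gamma_2^2/(2\gamma_1^2)\to g_0\in[0,\infty]$. If $g_0\ge1$, then $\Gamma\sim\gamma_2$ and Step 1 suffices. So let $g_0<1$. Then $\epsilon_1^2=O(\epsilon_2)$, and hence $\epsilon_1\to0$.

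By (7), the loop $A-\theta_1L_kc_k$ is stable, and so is its dual. The dual of Lemma 4(ii) gives $L_k\to A\ell_k$. By (4),

$$
m_k/\tau\ \ge\ \tilde m_k:=\tau^{-1}\min_u\mathbb EX_{k+1}[L_k+\theta_2b_ku]\ \to\ P_k[\ell_k].
$$

Drop the third term of (7) and divide by $\tau$. Apply Lemma 5 with $V=Y/\tau$, $(\Pi,\Phi)=(\Lambda,Q)$, $J=J_1$, $q_k=(1-\alpha_1)\tilde m_ky^2$, and $\gamma^2/\tau$ in place of $\gamma^2$. The left side of (5) tends to $\langle P,\Xi\rangle=\kappa$. Letting $g\downarrow1$ as before, we find

$$
\epsilon_2\tau/a\le(1+o(1))\,\gamma^2/\gamma_1^2 .
$$

Substitute this into (9) with $g=g_0$. The result is

$$
1\le(1+o(1))(1-g_0/2)\,\gamma^2/\gamma_1^2=(1+o(1))\,\gamma^2/\Gamma^2 .
$$

This proves the lower bound.

*Step 3: upper bound for $K_0$ when $\epsilon_1\to0$.* Let $T=\min\{2,\Gamma^2/\gamma_1^2\}\in(1,2]$. In both cases of the definition of $\Gamma$, we have $T^2\gamma_2^2/(4\Gamma^2)=T-1$. Fix $\eta>1$ and set

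$$
\gamma=\eta\Gamma,\qquad\tau=\frac{\eta Ta}{\epsilon_2},\qquad\sigma=\frac{2\kappa\tau}{\epsilon_1},\qquad\mu_2=\frac\tau\gamma,\qquad\mu_1=\frac{\sigma}{\gamma\sqrt\tau}.
$$

Then $\beta_2\mu_2^2=a(T-1)$ and $\beta_1\mu_1^2\le\kappa/\eta$. In particular, $\tau/\gamma^2\to0$ and $\sigma/\gamma^2\to0$. We may assume that $T$, $\mu_1$ and $\mu_2$ converge, and we use the same letters for their limits.

Introduce $\tilde e=\sqrt\tau\,e$ and $\tilde w=\gamma w$. Below, $o(1)$ denotes a quadratic form in $(x,\tilde e,\tilde w)$ whose coefficients tend to zero. Apply (4) at the point $x+A^{-1}B_1w$, and use (8) and Lemma 3(iii). Omitting the index $k$, we obtain

$$
\begin{aligned}
\tau\big(\mathbb EP_{k+1}[x_{k+1}]-P[x]\big)&=-\eta TaR_2[x]+\Omega_1[\tilde e]+2\mu_2\tilde w^\top J_2x+o(1),\\
\sigma\big(\mathbb E\Lambda_{k+1}[e_{k+1}]-\Lambda[e]\big)&=-2\kappa R_1[\tilde e]+2\mu_1\tilde w^\top J_1\tilde e+o(1),\\
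\mathbb E|z|^2&=\Omega_2[x]+o(1).
\end{aligned}
$$

The defect of $\tau P[x]+\sigma\Lambda[e]$ is therefore

$$
\Theta[(x,\tilde e)]-|\tilde w-\mu_2J_2x-\mu_1J_1\tilde e|^2+o(1),
$$

where

$$
\Theta[(x,\tilde e)]=(\Omega_2-\eta TaR_2)[x]+(\Omega_1-2\kappa R_1)[\tilde e]+|\mu_2J_2x+\mu_1J_1\tilde e|^2 .
$$

By Lemma 3(iii) and (iv), the diagonal blocks of $\Theta$ satisfy

$$
\langle\Sigma,\Theta^{xx}\rangle=-(\eta-1)Ta<0,\qquad\langle Q,\Theta^{ee}\rangle\le-\kappa(1-1/\eta)<0. \tag{10}
$$

In the scaled variables, (8) converges to the two critical loops, uncoupled and with no input. Let $\mathcal L_0$ be the operator of this limit. We claim that $\mathcal L_0Z-Z+\Theta<0$ for some symmetric $Z$. The operator acts separately on each block, so we treat the blocks in turn.

- On the $xx$ block, the range of $\bar{\mathcal L}_2-I$ is the orthogonal complement of $\Sigma$. By (10), it contains $-\Theta^{xx}-\delta I$ for some $\delta>0$.
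- The $ee$ block is treated in the same way, using $Q$.
- On the $xe$ block, $\mathcal L_0$ multiplies by the mean matrices of the two loops, because $\theta_1$ and $\theta_2$ are independent. These are stable, so $\mathcal L_0-I$ is invertible there and $\Theta^{xe}$ can be cancelled.

This proves the claim. The form $V=\tau P[x]+\sigma\Lambda[e]+Z[(x,\tilde e)]$ thus eventually has a negative-definite defect. The closed loop is stable, so $\mathcal LV<V$ implies $V>0$. By Lemma 1, the norm is eventually below $\eta\Gamma$.

*Step 4: upper bound when $\alpha_1$ tends to a limit below $\bar\alpha_1$.* Repeat Step 3 with $\sigma=\mu_1=0$, without the term in $R_1$, and with $\Omega_1$ evaluated at the limiting probability. The limiting estimation loop is stochastically stable. Hence its mean is stable, and $\mathcal L_0-I$ is invertible on the $ee$ block. Only the first inequality in (10) is then needed.

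Since $\eta>1$ was arbitrary, the proof is complete. ∎

The exponents have a simple interpretation. A loop with margin $\epsilon$ amplifies an input aligned with its state by order $1/\epsilon$, and an uncorrelated input by only $1/\sqrt\epsilon$. The disturbance can align itself with either loop. The estimation error, however, reaches the control loop as an essentially uncorrelated input. Nothing flows in the opposite direction, because of the acknowledgements.

The transition in $\Gamma$ is sharp. When $\epsilon_2\le\beta_2\epsilon_1^2/(2\kappa\beta_1)$, the sensor losses do not affect the leading term at all. When the margins are small and comparable, $\gamma_1$ dominates. This settles how a scarce resource for reliability should be divided.

**Corollary 1.** Let Assumption 1 hold. Fix prices $\pi_1,\pi_2>0$ and choose the margins subject to $\pi_1\epsilon_1+\pi_2\epsilon_2=\epsilon$. As $\epsilon\downarrow0$,

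$$
\inf\gamma^*\sim3\pi_1\sqrt{3\pi_2\,a\kappa\beta_1}\;\epsilon^{-3/2}.
$$

An allocation is asymptotically optimal if and only if $\pi_1\epsilon_1/\epsilon\to2/3$.

*Proof.* We always have $\Gamma\ge\gamma_1$. If $s=\pi_1\epsilon_1/\epsilon$ converges in $(0,1)$, then $\Gamma\sim\gamma_1$. Moreover, $\gamma_1$ is proportional to $\epsilon^{-3/2}/(s\sqrt{1-s})$, which has its unique minimum at $s=2/3$. The claim follows from the uniformity in Theorem 1. ∎

The share $2/3$ does not depend on the plant, the patterns or the prices.

### 4.3 Remote control with a critical sensor channel

It remains to let $\epsilon_1\downarrow0$ with $\alpha_2<\bar\alpha_2$ fixed. Let $X_k^\circ[x]$ be the state feedback LQ cost. This is the infimum of $\mathbb E\sum_{j\ge k}|z_j|^2$ for $x_k=x$ and $w=0$, over inputs that depend on past losses and make the state and input square summable. Define

$$
\mathcal R(X)_k[x]=\min_u\mathbb E\{X_{k+1}[Ax+\theta_2b_ku]+|C_1x+\theta_2d_ku|^2\}.
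$$

Dynamic programming gives $X^\circ=\mathcal R(X^\circ)$. Every $X>0$ with $\mathcal R(X)<X$ satisfies $X\ge X^\circ$, since its minimizing feedback is stabilizing with cost at most $X$. Such $X$ come arbitrarily close to $X^\circ$: add $\delta(|x_j|^2+\hat u_j^2)$ to the cost and let $\delta\downarrow0$.

**Proposition 2.** Under Assumption 1 and for fixed $\alpha_2<\bar\alpha_2$,

$$
\lim_{\alpha_1\uparrow\bar\alpha_1}\epsilon_1\gamma^*=2\sqrt{\beta_1\kappa_0},\qquad\text{where }\ \kappa_0=\langle Q-\Xi,C_1^\top C_1\rangle+\langle\Xi,X^\circ\rangle .
$$

*Proof.* Let $\gamma>\gamma^*$. In Lemma 6 we have $X\ge X^\circ$, and $L_k\to A\ell_k$ as in Step 2. Apply Lemma 5 to (7), with $q_k$ the sum of its second and third terms.

To evaluate the left side of (5), let $x$ be random with second moment $\Phi'_k$, and let $w=J'_kx$. In an active slot, write $v=\phi y+v'$ with $\mathbb E\,v'y=0$. Then $\phi\to C_1\ell_k$ and

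$$
\mathbb Eq_k=\mathbb E|v|^2+(1-\alpha_1)\,\mathbb Ey^2\,\big(m_k+\mathbb E|\phi+\theta_2d_k\hat D_k|^2-|\phi|^2\big).
$$

The first two terms in the last parentheses sum to at least

$$
\min_u\mathbb E\{X^\circ_{k+1}[L_k+\theta_2b_ku]+|\phi+\theta_2d_ku|^2\}.
$$

This is a fixed quadratic form in $(L_k,\phi)$, so it tends to $X_k^\circ[\ell_k]$. In idle slots, $\mathbb Eq_k=\mathbb E|v|^2$. The left side of (5) is therefore at least $\kappa_0+o(1)$, and $g\downarrow1$ gives the lower bound.

For the upper bound, fix $\kappa'>\kappa_0$ and take $X>0$ with $\mathcal R(X)<X$. In $K_0$, replace $F$ by the minimizing gain $F'$ in $\mathcal R(X)$. For $u=F'_k(x-\hat e)$, the expression being minimized equals $\mathcal R(X)_k[x]+\Psi_k[\hat e]$, where

$$
\Psi_k=A^\top X_{k+1}A+C_1^\top C_1-\mathcal R(X)_k .
$$

By Lemma 3(i) and $X^\circ\le\mathcal R(X)\le X$, we have $\langle Q-\Xi,\Psi\rangle\to\kappa_0$ as $X\to X^\circ$. Fix $X$ so that this number is below $\kappa'$.

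Put $\sigma=2\kappa'/\epsilon_1$, $\gamma=2\sqrt{\beta_1\kappa'}/\epsilon_1$, $\mu=\sigma/\gamma$ and $\tilde w=\gamma w$. The defect of $X[x]+\sigma\Lambda[e]$ is

$$
(\mathcal R(X)-X)[x]+\Theta[e]-|\tilde w-\mu J_1e|^2+o(1),
$$

where $\Theta[e]=\bar{\mathbb E}\Psi[(I-\theta_1\ell c)e]-2\kappa'R_1[e]+\mu^2|J_1e|^2$. We have $\langle Q,\Theta\rangle=\langle Q-\Xi,\Psi\rangle-\kappa'<0$. Adding a correction $Z[e]$ as in Step 3 shows that the norm is eventually below $\gamma$. ∎

### 4.4 Remote control with a decoder

In this subsection $G_{22}$ is SISO and $N=1$. A decoder is a stable real rational filter $H$ with $H(\infty)=1$ that maps $\theta_2\hat u$ to the plant input. The time-invariant decoders of [1] act in this way once the controller subtracts the decoder's fallback value, which it can compute from the acknowledgements.

We call $H$ *admissible* if the plant augmented by $H$ satisfies Assumption 1. This holds if $H$ has no pole at the origin and no pole-zero cancellation with $G_{22}$.

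For a matrix $E$ with $\nu$ rows, let $\mathcal U(E)$ be the set of stable real rational row vectors $U(\zeta)=\sum_{j\ge0}U_j\zeta^{-j}$ such that

$$
\sum_{j\ge0}A_{\rm u}^{-j-1}b^{\rm u}U_j=-E .
$$

These are the inputs that stabilize the unstable initial states $E$ in the absence of losses. Let $E_1$ be a vector such that $E_1E_1^\top$ is the unstable block of $\Xi$. For $i=1,2$, let $U_i^*$ be the element of $\mathcal U(E_i)$ of least $L^2$ norm.

**Proposition 3.** Let Assumption 1 hold, with $G_{22}$ SISO and $N=1$. An admissible decoder multiplies $\gamma_i$ in Theorem 1 by a constant $\varphi_i(H)$, and

$$
\inf_H\varphi_i(H)=\frac{\inf_{U\in\mathcal U(E_i)}\big\|\,|G_{12}|\,|U|\,\big\|_1}{\|G_{12}\|_2\,\|U_i^*\|_2},\qquad i=1,2 .
$$

This number is less than one whenever $|G_{12}|$ and $|U_i^*|$ are not proportional on the unit circle.

*Proof.* By least squares, $\|U_i^*\|_2^2=\operatorname{tr}E_i^\top W^{-1}E_i$. This equals $\kappa$ for $i=1$ and $\beta_2$ for $i=2$.

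Block diagonalizing the augmented plant leaves $A_{\rm u}$, $B_1^{\rm u}$ and $c^{\rm u}$ unchanged, and replaces $b^{\rm u}$ by $H(A_{\rm u})b^{\rm u}$. Hence $\beta_1$, $E_1$ and $E_2$ are unchanged, while $a$ becomes $\|G_{12}H\|_2^2$. It follows that

$$
\varphi_i(H)\,\|G_{12}\|_2\|U_i^*\|_2=\|G_{12}H\|_2\,\min\{\|U'\|_2:\ U'\text{ stable},\ HU'\in\mathcal U(E_i)\}.
$$

The Cauchy–Schwarz inequality gives the lower bound.

Conversely, fix $U\in\mathcal U(E_i)$ and $\delta>0$. By the Weierstrass and Fejér–Riesz theorems, the function $(|U|+\delta)/(|G_{12}|+\delta)$ is a uniform limit of constant multiples of $|H|^2$, with $H$ and $1/H$ stable. A small perturbation of the poles and zeros makes $H$ admissible. With $U'=U/H$, the upper limit of $\|G_{12}H\|_2\|U'\|_2$ is at most $\|(|G_{12}|+\delta)(|U|+\delta)\|_1$. Now let $\delta\downarrow0$.

The last assertion is the strict Cauchy–Schwarz inequality for $U=U_i^*$. ∎

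As an example, take a first-order plant with pole $\lambda>1$ and $z=u$. Then $\varphi_1=\varphi_2=\|H\|_2/|H(\lambda)|$. The choice $H=\zeta/(\zeta-1/\lambda)$ multiplies $\Gamma$ by $\sqrt{1-\lambda^{-2}}$, which tends to zero as $\lambda\downarrow1$.

This filter is realized by a decoder in the class of [1] that applies $u_{k-1}/\lambda$ whenever a message is lost. Any initial error in the controller's copy of the decoder state decays at least as fast as $\lambda^{-k}$. Thus such a decoder can reduce the optimal norm by an arbitrarily large factor, although it does not move the critical probabilities.

## 5 Numerical example

The plant used in [1] has

$$
A=\begin{bmatrix}2&0\\0.7&1.1\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\2\end{bmatrix},\quad C_2=2C_1=\begin{bmatrix}1&-2\end{bmatrix},
$$

and $D_{11}=D_{12}=D_{21}=1$. For SISO loops, $a$ and $\beta_1$ do not depend on the patterns. Here $a\approx11.2$ and $\beta_1\approx0.990$. Evaluating the remaining formulas gives the table below, where $s_i$ lists the active slots of channel $i$.

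| Patterns | $\bar\alpha_1=\bar\alpha_2$ | $\beta_2$ | $\kappa$ | $\epsilon_1\sqrt{\epsilon_2}\,\gamma_1$ | $\epsilon_2\gamma_2$ |
|---|---|---|---|---|---|
| $s_1=s_2=[1]$ | 0.207 | 1.19 | 69.8 | 55.7 | 7.30 |
| $s_1=[0\ 1]$, $s_2=[1\ 0]$ | 0.0427 | 8.44 | 308 | 117 | 19.4 |

The second experiment in [1] has $s_2=[1\ 0]$ and a perfect sensor channel. By Theorem 1, its output feedback curve without a decoder is asymptotic to $38.9/(1-\alpha_2/\bar\alpha_2)$.

The first experiment includes the uneven pattern $s_1=[1\ 1\ 0]$, for which the critical value $0.0939$ was only observed numerically. Proposition 1 confirms this value, and Proposition 2 gives the growth of the norm there.

## 6 Conclusion

Under Assumption 1, we have determined the leading term of the optimal $H^\infty$ norm at the stabilizability limit for controllers of the form (1). The two channels have critical probabilities of the same form, but they enter the norm with different exponents. This yields the three-halves law and the two-to-one allocation of margin. Our results do not cover poles on the unit circle, such as the one introduced by a zero-order hold. Nor do they cover controllers whose gains depend on the whole loss history.

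## References

1. H. Ishii. Stabilization under shared communication with message losses and its limitations. arXiv:0806.3609, 2008.
2. H. Ishii. $H^\infty$ control with limited communication and message losses. *Systems & Control Letters*, 57, 2008.
3. P. Seiler and R. Sengupta. An $H_\infty$ approach to networked control. *IEEE Trans. Autom. Control*, 50, 2005.
4. N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 54, 2005.
5. N. Elia and J. N. Eisenbeis. Limitations of linear control over packet drop networks. *IEEE Trans. Autom. Control*, 56, 2011.
6. L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proc. IEEE*, 95, 2007.
7. J. Moon and T. Başar. Minimax control over unreliable communication channels. *Automatica*, 59, 2015.
8. A. Mazumdar, S. Krishnaswamy, and S. Majhi. $H_\infty$ optimal control of jump systems over multiple lossy communication channels. arXiv:1911.00668, 2019.
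9. A. Chiuso, N. Laurenti, L. Schenato, and A. Zanella. LQG cheap control subject to packet loss and SNR limitations. *Proc. European Control Conference*, 2013.
10. L. Schenato. To zero or to hold control inputs with lossy links? *IEEE Trans. Autom. Control*, 54, 2009.
11. E. Johannesson, A. Rantzer, and B. Bernhardsson. Optimal linear control over channels with signal-to-noise ratio constraints. arXiv:1203.6741, 2012.
12. P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control*, 4, 1994.
13. V. Dragan, T. Morozan, and A.-M. Stoica. *Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems*. Springer, 2010.
14. A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## Appendix

**Proof of Lemma 2.** By duality, it suffices to treat $t$. The periodic solution of (2) is

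$$
W_k(t)=\sum_{j\ge0}t_{k+j}\,(A_{\rm u}^{-j-1}b^{\rm u}_{k+j})(A_{\rm u}^{-j-1}b^{\rm u}_{k+j})^\top .
$$

It is linear in $t$. By Assumption 1, it is positive definite for every nonzero $t\ge0$ supported on $\mathcal T_2$.

Map $t$ to $(1/W_{k+1}(t)^{-1}[b_k^{\rm u}])_{k\in\mathcal T_2}$ and normalize to average one. Brouwer's theorem gives a positive $t$ for which $t_kW_{k+1}^{-1}[b_k^{\rm u}]$ equals a constant $\mu$ on $\mathcal T_2$. Multiplying the determinants of (2) over a period gives $(1+\mu)^{N_2}=M^{2N}$, which is (3).

Condition (3) is invariant under scaling of $t$. Given a second solution $t'$, scale it so that $t'\ge t$, with equality at some $k\in\mathcal T_2$. If $t'\neq t$, then $W_{k+1}(t')>W_{k+1}(t)$, which contradicts (3) at this $k$. ∎

**Proof of Lemma 3.** (i) Inverting (2) and using (3) gives

$$
P_k=A^\top P_{k+1}A-(1-\bar\alpha_2)p_kF_k^\top F_k. \tag{11}
$$

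Completing the square in $u$ yields (4). With $\bar A_k=A+(1-\bar\alpha_2)b_kF_k$, equation (11) reads $P_{k+1}\bar A_k=A^{-\top}P_k$. The identity for $Q$ is the dual of (11).

(ii) and (iii). For $k\in\mathcal T_2$, put $\tilde b_k=(b_k^{\rm u},0)$. From (2) and (3),

$$
(1-\bar\alpha_2)A\Sigma_kF_k^\top=-t_k\tilde b_k,\qquad(1-\bar\alpha_2)F_k\Sigma_kF_k^\top=t_k=\frac{1-\bar\alpha_2}{\bar\alpha_2p_k}. \tag{12}
$$

Hence

$$
(\bar{\mathcal L}_2^*\Sigma)_{k+1}=A\Sigma_kA^\top+t_k\big((b_k-\tilde b_k)(b_k-\tilde b_k)^\top-\tilde b_k\tilde b_k^\top\big)=\Sigma_{k+1}.
$$

The same holds in idle slots. Since $\Sigma>0$, we get $\rho(\bar{\mathcal L}_2)=1$. By (4), $R_{2,k}=(N/N_2)\bar\alpha_2p_kF_k^\top F_k$, and (12) gives $\langle\Sigma,R_2\rangle=1$. The mean matrices $\bar A_k$ are block triangular, with diagonal blocks $W_{k+1}A_{\rm u}^{-\top}W_k^{-1}$ and $A_{\rm s}$. They therefore define a stable system.

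Let $\Phi$ be any fixed point of $\bar{\mathcal L}_2^*$. After adding a multiple of $\Sigma$, we may assume that $\Phi\ge0$ and that some $\Phi_k$ is singular. Since $\bar\alpha_2>0$, we have $A\operatorname{im}\Phi_k\subset\operatorname{im}\Phi_{k+1}$. All these ranges are thus proper and $A^N$-invariant. If $F_k\Phi_k\ne0$ for some $k$, then $b_k\in\operatorname{im}\Phi_{k+1}$, contrary to controllability. So $\Phi_{k+1}=\bar A_k\Phi_k\bar A_k^\top$ for all $k$, which forces $\Phi=0$. The fixed space of $\bar{\mathcal L}_2^*$ is therefore a line, and so is that of $\bar{\mathcal L}_2$.

For $\epsilon_2>0$, let $\Phi$ be a Perron vector of $\mathcal L_2^*$ with eigenvalue $\rho$. Then $(1-\rho)\langle\Phi,P\rangle=\epsilon_2\langle\Phi,R_2\rangle$. If $\rho\ge1$, this gives $F_k\Phi_k=0$ for all $k$. Then $\rho\Phi_{k+1}=\bar A_k\Phi_k\bar A_k^\top$, which is impossible.

The statements for loop 1 follow by duality. For $R_1$, note that $\mathcal L_1$ is affine in $\alpha_1$ and that $\langle Q,\Lambda-\mathcal L_1\Lambda\rangle=\langle Q-\mathcal L_1^*Q,\Lambda\rangle=\epsilon_1$.

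(iv) By (12),

$$
\operatorname{tr}\Sigma_k\Omega_{2,k}=\operatorname{tr}C_1\Sigma_kC_1^\top-2t_kd_k^\top C_1^{\rm u}A_{\rm u}^{-1}b_k^{\rm u}+t_k|d_k|^2 .
$$

Insert the series for $W$ and $W^{\rm s}$ and average over $k$. The coefficient of $t_k/N$ is

$$
|d_k-C_1^{\rm u}A_{\rm u}^{-1}b_k^{\rm u}|^2+\sum_{j\ge2}|C_1^{\rm u}A_{\rm u}^{-j}b_k^{\rm u}|^2+\sum_{j\ge0}|C_1^{\rm s}A_{\rm s}^jb_k^{\rm s}|^2 .
$$

By Parseval's identity this is $\|G_{12}S_{2,k}\|_2^2$, so $\langle\Sigma,\Omega_2\rangle=a$.

Next, $\bar{\mathbb E}(I-\theta_1\ell_kc_k)Q_k(I-\theta_1\ell_kc_k)^\top=Q_k-\Xi_k$. By (11) and part (i),

$$
\operatorname{tr}Q_k\Omega_{1,k}=\operatorname{tr}(Q_k-\Xi_k)(A^\top P_{k+1}A-P_k)=\operatorname{tr}(Q_{k+1}P_{k+1}-Q_kP_k+\Xi_kP_k).
$$

The average over a period is $\kappa$. The formula for $\beta_2$ follows from $P_k\Sigma_kP_k=P_k$.

Finally, consider $J_{1,k}Q_k$. On the unstable subspace, $\ell_k^\top A^\top\Lambda_{k+1}A$ is a multiple of $c_k$ by (2). Since $c_k(I-\ell_kc_k)=0$, the term containing $f_k$ vanishes. The remaining term is

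$$
B_1^\top\Lambda_{k+1}A(Q_k-\Xi_k)=B_1^\top\Lambda_{k+1}Q_{k+1}A^{-\top}=(E_2^\top,\,0).
$$

As $Q_k=Q_k\Lambda_kQ_k$, we get $\operatorname{tr}J_{1,k}Q_kJ_{1,k}^\top=\operatorname{tr}E_2^\top O_kE_2$, whose average is $\beta_1$. ∎

**Proof of Lemma 4.** Suppose $\mathcal L'X\le\varrho X$ with $X>0$. Such an $X$ exists for every $\varrho>\rho(\mathcal L')$. Put

$$
\hat X_k[x^{\rm u}]=\min_{x^{\rm s}}X_k[x],\qquad\hat p_k=\hat X_{k+1}[b_k^{\rm u}].
$$

In active slots, let $\hat F_k=-b_k^{{\rm u}\top}\hat X_{k+1}A_{\rm u}/\hat p_k$ and $\hat t_k=(1/\alpha_2-1)/\hat p_k$. Set both to zero in idle slots. Completing the square gives

$$
\mathbb E\hat X_{k+1}[A_{\rm u}x^{\rm u}+\theta_2b_k^{\rm u}u]=\check X_k[x^{\rm u}]+(1-\alpha_2)\hat p_k(u-\hat F_kx^{\rm u})^2,
$$

where

$$
A_{\rm u}\check X_k^{-1}A_{\rm u}^\top=\hat X_{k+1}^{-1}+\hat t_kb_k^{\rm u}b_k^{{\rm u}\top}. \tag{13}
$$

Thus $\check X_k\le\varrho\hat X_k$. By (13),

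$$
\prod_{k=0}^{N-1}\frac{\det\check X_k}{\det\hat X_k}=M^{2N}\alpha_2^{N_2}=(\alpha_2/\bar\alpha_2)^{N_2}=:\omega .
$$

Hence $\varrho^{N\nu}\ge\omega$, which proves (i).

For (ii), take $\varrho=1$. The eigenvalues of the matrices $\hat X_k^{-1}\check X_k$ lie in $(0,1]$, and their product over a period is $\omega\to1$. Therefore $\omega\hat X_k\le\check X_k\le\hat X_k$. Divide $X$ by a scalar $\tau$ chosen so that, over a period,

$$
\sum_k(\operatorname{tr}\hat X_k^{-1}+\hat t_k)=\sum_k(\operatorname{tr}W_k+t_k).
$$

By (13), any limit point $(W',t')$ of $(\hat X^{-1},\hat t)$ satisfies (2). The normalization forces $t'\ne0$, so $W'>0$, and (3) holds in the limit. Lemma 2 now gives $(W',t')=(W,t)$. Hence $\hat X\to W^{-1}$.

It remains to treat the semidefinite form $\Delta_k[x]=X_k[x]-\hat X_k[x^{\rm u}]$. From $\mathcal L'X\le X$,

$$
\mathbb E\Delta_{k+1}[(A+\theta_2b_kF_k')x]+(1-\alpha_2)\hat p_k(F_k'x-\hat F_kx^{\rm u})^2\le\Delta_k[x]+(1-\omega)\hat X_k[x^{\rm u}]. \tag{14}
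$$

Fix $k\in\mathcal T_2$. Take $x^{\rm u}=A_{\rm u}^{-1}b_k^{\rm u}$, so that $\hat F_kx^{\rm u}=-1$, and choose $x^{\rm s}$ with $\Delta_k[x]=0$. Then (14) shows that $F_k'x\to-1$. It also shows that $\Delta_{k+1}[Ax]$ and $\Delta_{k+1}[Ax+b_kF'_kx]$ tend to zero. By the triangle inequality, $\Delta_{k+1}[b_k]\to0$.

Applying (14) repeatedly, we get $\Delta_{k+1+j}[A^jb_k]\to0$ for every $j\ge0$. Within each residue class of $j$ modulo $N$, these vectors span the state space. Hence $\Delta\to0$, so the normalized $X$ tends to $P$. Finally, (14) gives $F'\to F$. ∎

**Proof of Lemma 5.** Put $J'=g\epsilon J/(2\beta)$, and let $\mathcal L_g$ be the operator of $\mathsf A+\mathsf BJ'$. Take Perron vectors $\Pi'$ of $\mathcal L$ and $\Phi'$ of $\mathcal L_g^*$, with the same average traces as $\Pi$ and $\Phi$. Both spectral radii tend to one by continuity. Every limit point of these vectors is thus a fixed point, so $\Pi'\to\Pi$ and $\Phi'\to\Phi$. Now

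$$
\big(\rho(\mathcal L_g)-\rho(\mathcal L)\big)\langle\Phi',\Pi'\rangle=\langle\Phi',(\mathcal L_g-\mathcal L)\Pi'\rangle=(g+o(1))\epsilon .
$$

Hence $1-\rho(\mathcal L_g)\le(1-g+o(1))\epsilon/\nu$. Substitute $w=J'_kx$ in the assumed inequality and pair it with $\Phi'$. This gives

$$
\langle\Phi',q(\cdot,J'\cdot)\rangle\le(1-\rho(\mathcal L_g))\langle\Phi',V\rangle+\gamma^2\langle\Phi',J'^\top J'\rangle .
$$

Since $\langle\Phi',V\rangle\ge0$, inequality (5) follows. ∎
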